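# A Short Proof That the Set of 4×4 Nondegenerate Q-Matrices Is Not Open

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kelly and Watson used spherical geometry to prove that the set of real $4\times4$ nondegenerate Q-matrices is not open. A short algebraic proof is given here. It exhibits a nondegenerate $4\times 4$ Q-matrix $M$, with entries in $\{-1,1,2,3\}$, such that for every $0<\epsilon<1$ the matrix $M+\epsilon I$ is nondegenerate and is not a Q-matrix. A cyclic symmetry reduces every linear complementarity problem for $M$ to one of order two, which is solved explicitly.

## 0. NOTATION

Vectors in $E^n$, the real Euclidean $n$-space, are columns, and inequalities between them are read componentwise. The identity matrix is $I$, its columns are $e_1,\dots,e_n$, and the $j$th column of a matrix $M$ is $M_{\cdot j}$. The set of nonnegative combinations of $v_1,\dots,v_k$ is written $\mathcal C(v_1,\dots,v_k)$. A square matrix is called *nondegenerate* when none of its principal minors vanishes. In Secs. 2 and 3 the index $i$ runs over $\{1,2,3\}$, and $i+1$, $i+2$ are reduced modulo 3 to lie in that set.

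## 1. INTRODUCTION

The linear complementarity problem $(M/q)$, whose data are a real $n\times n$ matrix $M$ and a vector $q\in E^n$, asks for $w,z\in E^n$ with

$$w=q+Mz,\qquad w\geqslant0,\quad z\geqslant0,\quad w^tz=0.$$

The last three conditions say that each pair $w_j,z_j$ is nonnegative and contains a zero. When $(M/q)$ is solvable for every $q$, $M$ is called a *Q-matrix*. Equivalently, $E^n$ is covered by the $2^n$ *complementary cones* $\mathcal C(v_1,\dots,v_n)$, $v_j\in\{e_j,-M_{\cdot j}\}$ [6].

Does a nondegenerate Q-matrix remain a Q-matrix when its entries are changed slightly? For $n=3$ it does [3, Sec. 4]. For $n=4$, Kelly and Watson announced a counterexample in [2] and established it in [3, Theorem 9]. Their proof develops a covering criterion in terms of visibility sets on a sphere, transfers it to $E^3$ by central projection, and analyzes a self-intersecting surface made of eight triangles. They report that a direct treatment by complementary cones is much more laborious, the difficulty being to show that the cones cover $E^4$.

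Later work on the covering problem includes Morris's counterexamples to conjectures on Q-matrices [4], the homological characterization of Naiman and Stone [7], and the study of low dimensions by Ghorbal and Kozaily [1]. We know of no earlier proof of the Kelly–Watson theorem by a short direct calculation, though we have not been able to consult the full texts of [4] and [7].

The proof below uses a different matrix, for which the covering is easy to verify. One looks for the least of $q_1,q_2,q_3$, and the two other indices then drop out of the problem. This step is related to an observation of Murthy, Parthasarathy, and Ravindran [5]: a matrix with two equal rows is a Q-matrix if the two principal submatrices obtained by deleting either of those indices are Q-matrices. A matrix with two equal rows is singular, so their construction cannot be used here. In our matrix the rows are compared only on the columns in use, and the comparison runs around a cycle of length three. No result from the literature is assumed in the proof.

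Section 2 introduces the matrix and computes the principal minors. Section 3 proves the theorem, and Sec. 4 describes the example in terms of cones.

## 2. A MATRIX WITH CYCLIC SYMMETRY

Let

$$M=\begin{bmatrix}-1&3&-1&1\\-1&-1&3&1\\3&-1&-1&1\\2&2&2&-1\end{bmatrix}.$$

With $s=z_1+z_2+z_3$, the system $w=q+(M+\epsilon I)z$ reads

$$w_i=q_i+z_4-s+4z_{i+1}+\epsilon z_i,\qquad i=1,2,3,\tag{1}$$

$$w_4=q_4+2s-(1-\epsilon)z_4.\tag{2}$$

Its form is unchanged when the indices $1,2,3$ are permuted cyclically.

**LEMMA 1.** *$M+\epsilon I$ is nondegenerate for $0\leqslant\epsilon<1$.*

*Proof.* Put $d=1-\epsilon$, so that $0<d\leqslant1$ and every diagonal entry is $-d$. By the symmetry, the principal minors of orders two and three are the following.

| Index set | Minor | Sign |
|---|---|---|
| $\{i,i+1\}$ | $d^2+3$ | $+$ |
| $\{i,4\}$ | $d^2-2$ | $-$ |
| $\{i,i+1,4\}$ | $4+d-d^3$ | $+$ |
| $\{1,2,3\}$ | $26-9d-d^3$ | $+$ |

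Each row of the leading $3\times3$ block sums to $2-d$. The Schur complement of this block is therefore $-d-6/(2-d)<0$, and so $\det(M+\epsilon I)<0$. ∎

## 3. THE INSTABILITY OF $M$

**LEMMA 2.** *$M$ is a Q-matrix.*

*Proof.* Let $q\in E^4$. By the symmetry we may assume that $q_1\leqslant q_2$ and $q_1\leqslant q_3$. Take $z_2=z_3=0$, and write $a=q_1$, $b=q_4$. With $\epsilon=0$, Eqs. (1) and (2) become

$$w_1=a-z_1+z_4,\qquad w_4=b+2z_1-z_4,\tag{3}$$

$$w_2=w_1+(q_2-q_1),\qquad w_3=w_1+(q_3-q_1)+4z_1.$$

Thus $w_2,w_3\geqslant0$ whenever $w_1,z_1\geqslant0$, and it suffices to solve the complementarity problem (3) of order two. Each line of the following table gives a solution.

| Case | $(z_1,z_4)$ | $(w_1,w_4)$ |
|---|---|---|
| $a\geqslant0,\ \ 2a+b\geqslant0$ | $(a,\ 0)$ | $(0,\ 2a+b)$ |
| $b\geqslant0,\ \ a+b\geqslant0$ | $(0,\ b)$ | $(a+b,\ 0)$ |
| $a+b\leqslant0,\ \ 2a+b\leqslant0$ | $(-a-b,\ -2a-b)$ | $(0,\ 0)$ |

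If $a\geqslant0$, then $a+b\leqslant2a+b$, so the first or third line applies according to the sign of $2a+b$. If $a<0$, then $2a+b<a+b<b$, so the second or third line applies according to the sign of $a+b$. ∎

The solvability of (3) for all $a,b$ is not new; it is, for instance, a special case of [8, Theorem 7.1].

**LEMMA 3.** *For $0<\epsilon<1$, the problem $((M+\epsilon I)/{-e_4})$ has no solution.*

*Proof.* Suppose $w,z$ is a solution. Since $q_4=-1$ and $w_4,z_4\geqslant0$, Eq. (2) gives $s>0$. Hence at least one of $z_1,z_2,z_3$ is positive.

Whenever $z_i>0$ we have $w_i=0$, and so by (1)

$$0\leqslant w_{i+1}-w_i=4z_{i+2}-(4-\epsilon)z_{i+1}-\epsilon z_i,$$

which forces $z_{i+2}>0$. Applying this implication twice shows that $z_1,z_2,z_3$ are all positive. Therefore $w_1=w_2=w_3=0$. But adding the three equations (1) gives

$$w_1+w_2+w_3=3z_4+(1+\epsilon)s>0,$$

a contradiction. ∎

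**THEOREM 4** (Kelly and Watson [3]). *The real $4\times4$ nondegenerate Q-matrices do not form an open set.*

*Proof.* By Lemmas 1 and 2, $M$ is a nondegenerate Q-matrix. By Lemmas 1 and 3, the matrices $M+\epsilon I$, $0<\epsilon<1$, are nondegenerate and are not Q-matrices. They tend to $M$ as $\epsilon\to0$. ∎

**COROLLARY.** *For every $n\geqslant4$ there is a nondegenerate $n\times n$ Q-matrix $N$ such that, for all $0<\epsilon<1$, $N+\epsilon I$ is nondegenerate and is not a Q-matrix.*

*Proof.* Take $N=\operatorname{diag}(M,I_{n-4})$. The principal minors of a block diagonal matrix are products of principal minors of the blocks, and its complementarity problem splits into one problem for each block. A positive multiple of the identity is a nondegenerate Q-matrix, so Lemmas 1–3 give the result. ∎

## 4. CONCLUSION

The instability has a simple picture. Near $-e_4$, the complementary cone $\mathcal C(-M_{\cdot1},e_2,e_3,-M_{\cdot4})$ coincides with the half-space $q_2\geqslant q_1$. Its two cyclic images coincide there with $q_3\geqslant q_2$ and $q_1\geqslant q_3$. These three half-spaces cover a neighborhood of $-e_4$, because the differences $q_2-q_1$, $q_3-q_2$, $q_1-q_3$ add up to zero, yet $-e_4$ is on the boundary of each. Adding $\epsilon I$ pulls all three cones away from that point, and Lemma 3 shows that no other cone covers it.

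By the stability result of [3, Sec. 4], no such example exists in order three. In order four and above, the corollary shows that even an arbitrarily small positive multiple of the identity can destroy the Q-property of a nondegenerate matrix.
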